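# The Size of Identification Codes for the Discrete-Time Poisson Channel as a Function of the Sender's Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized identification (RI) capacity of the discrete-time Poisson channel (DTPC) equals its Shannon capacity $C$. This statement determines only the double logarithm of the number $N$ of messages, and it grants the sender unlimited randomness. We allow at most $K$ codewords per message and determine the leading term of $\ln N$ itself. Fix error bounds $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, and let $\gamma=\lambda_2/(1-\lambda_1)$. If $K\to\infty$ and $K\le e^{n\rho}$ with $\rho<C$, the largest code of blocklength $n$ has $\ln N\sim\gamma K\frac n2\ln n$. This holds under an average power constraint, with or without a peak constraint or dark current. For fixed $K$ with $\gamma K$ not an integer, $\gamma K$ is replaced by the next integer. For positive dark current and finite peak power, we bound the coefficient of $Kn\ln n$ up to $\ln K=nC+O(\sqrt n)$. These bounds match if the Kuhn–Tucker function has zeros of the least possible order at the optimal mass points. The capacity theorem follows as a corollary.

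## I. Introduction

In many applications of molecular communication, a receiver needs to know only whether one particular event has occurred. Identification, introduced by Ahlswede and Dueck [2], formalizes this task. With a randomized encoder, the number of identifiable messages grows doubly exponentially in the blocklength. For discrete memoryless channels (DMCs), the rate on this scale is the Shannon capacity [2], [3]. Han treated channels with input costs [4]. Labidi, Deppe and Boche [1] proved that the RI capacity equals the Shannon capacity for the DTPC, the usual model of a molecule-counting receiver, under peak and average power constraints. Watanabe [5] obtained the second-order term of $\ln\ln N$ for DMCs when the error of the second kind vanishes.

Randomness may be scarce in a small transmitter, a concern raised at the end of [1]. Without it, $\ln N$ is of order $n\ln n$ [6]. Colomer, Deppe, Boche and Winter showed that the coefficient is at most $1/2$ [7], and recently that $1/2$ is achievable under a peak constraint [8].

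Between these extremes, counting encoders as in [3] and concatenating codes as in [2], [10] estimate $\ln\ln N$. To our knowledge, the leading term of $\ln N$ has not been determined for the DTPC with any nontrivial amount of randomness.

In this work, we refine the theorem of [1] by finding this term as a function of the number $K$ of seed values. When $K\to\infty$ at a rate below capacity, each seed value contributes asymptotically $\gamma\frac n2\ln n$ to $\ln N$. Consequently, the number of random bits needed for any rate $0<R<C$ is known up to $o(1)$. Near capacity, for positive dark current and finite peak power, the contribution decreases according to the dispersion and the location of the optimal mass points. There our result is exact under a nondegeneracy condition and two-sided otherwise.

The proofs combine several earlier ideas. Sending a seed together with a tag goes back to [2], [10]. A separate block for an exponentially large seed would cost a constant fraction of $n\ln n$, so we superimpose the tag on the seed codeword. Our tag code is a digit version of the layered spherical codes of [8], [9]. The converse joins the covering argument of [7], partial resolvability [5], [12], and the "own subset" method for cover-free families [11].

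*Outline:* Section II gives the model and the results. Section III contains the proofs, and Section IV concludes.

*Notation:* Logarithms are natural, $\Phi$ is the standard normal distribution function, and $a_+=\max\{a,0\}$. For an input law $P$, the output law is $PW$ and the mutual information is $I(P)$. Implied constants may depend on the channel and on parameters held fixed, but not on $n$, $K$ or the codeword.

## II. System Model and Main Results

The DTPC with dark current $\lambda_0\ge0$ is the memoryless channel
$$W(y|x)=e^{-(x+\lambda_0)}\frac{(x+\lambda_0)^y}{y!},\qquad y\in\mathcal Y=\{0,1,\dots\}.$$
A sequence $x^n$ is *admissible* if $0\le x_t\le P_{\max}$ for all $t$ and $\sum_tx_t\le nP_{\rm avg}$. Here $0<P_{\rm avg}<\infty$ and $0<P_{\max}\le\infty$. The Shannon capacity $C$ is the supremum of $I(P)$ over laws on $[0,P_{\max}]$ with mean at most $P_{\rm avg}$.

**Definition 1.** An $(n,N,K,\lambda_1,\lambda_2)$ RI code is a family $(Q_i,\mathcal D_i)_{i=1}^N$. Each $Q_i$ is a distribution on at most $K$ admissible sequences, $\mathcal D_i\subset\mathcal Y^n$, and
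$$Q_iW^n(\mathcal D_i)\ge1-\lambda_1,\qquad Q_jW^n(\mathcal D_i)\le\lambda_2\quad(j\ne i).$$
The largest such $N$ is denoted by $N^*(n,K)$.

The case $K=1$ is deterministic identification. The case $K=\infty$, meaning no restriction on the support, is the setting of [1]. Our codes use a uniform seed, so the results also hold if uniformity is required. Throughout, we fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$ and put
$$\gamma=\frac{\lambda_2}{1-\lambda_1}.$$

**Theorem 2.** *Let $\lambda_0\ge0$, $P_{\max}\le\infty$ and $0<\rho<C$. If $K=K_n\to\infty$ and $K\le e^{n\rho}$, then*
$$\ln N^*(n,K)=(1+o(1))\,\gamma K\,\frac n2\ln n .$$
*If $K$ is fixed and $\gamma K$ is not an integer, then*
$$\ln N^*(n,K)=(1+o(1))\,(\lfloor\gamma K\rfloor+1)\,\frac n2\ln n .$$

Thus a fixed seed with fewer than $1/\gamma$ values gains nothing in the leading term. Theorem 2 also gives the amount of randomness needed in the direct part of [1].

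**Corollary 3.** *Let $0<R<C$. The least $K$ with $\ln\ln N^*(n,K)\ge nR$ satisfies*
$$\ln K=nR-\ln(n\ln n)+\ln(2/\gamma)+o(1).$$

*Proof.* Apply Theorem 2 to $K=\lceil(1\pm\epsilon)2e^{nR}/(\gamma n\ln n)\rceil$ and use monotonicity in $K$. ∎

We now turn to seeds near capacity. For $P_{\max}<\infty$, the following is known [13], [14]. The capacity-achieving law $P^*$ is unique and has finitely many atoms $z_1<\dots<z_J$, with masses $\pi_j$. With $\nu^*=P^*W$, there is $\mu\ge0$ such that the Kuhn–Tucker function
$$g(x)=C+\mu(x-P_{\rm avg})-D(W(\cdot|x)\|\nu^*)\tag{1}$$
is nonnegative on $[0,P_{\max}]$ and vanishes at the atoms.

Suppose also that $\lambda_0>0$. With $u=x+\lambda_0$ and $\psi(y)=\ln(y!\,\nu^*(y))=O(1+y)$,
$$D(W(\cdot|x)\|\nu^*)=u\ln u-u-\mathbb E[\psi(Y)\mid X=x].\tag{2}$$
The expectation is an entire function of $u$, whereas $u\ln u$ is not. Hence $g$ is analytic near $[0,P_{\max}]$ and not identically zero. Let $\alpha_j$ be the order of its zero at $z_j$, and define
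$$\beta=P^*\big((0,P_{\max})\big),\qquad\kappa=\sum_j\frac{\pi_j}{\alpha_j},\qquad\bar\kappa=1-\frac\beta2 .$$
Since $g\ge0$, we have $\alpha_j\ge2$ at interior atoms, so $\kappa\le\bar\kappa$. We call the channel *nondegenerate* if $\kappa=\bar\kappa$. This means that $g''>0$ at interior atoms and $g'\ne0$ at atoms on the boundary.

For a finitely supported law $P$, let
$$V(P)=\sum_zP(z)\operatorname{Var}\Big[\ln\frac{W(Y|z)}{PW(Y)}\,\Big|\,X=z\Big],$$
and put $V=V(P^*)$. Finally, for $0\le p<1$, let
$$\tau(p)=\min\Big\{\gamma,\ \frac{(\lambda_1+\lambda_2-p)_+}{1-p}\Big\}.$$
This equals $\gamma$ for $p\le\lambda_1$ and vanishes for $p\ge\lambda_1+\lambda_2$.

**Theorem 4.** *Let $\lambda_0>0$ and $P_{\max}<\infty$. Let $K=K_n\to\infty$ with $\ln K\le nC+O(\sqrt n)$, and put*
$$s=\max\{nC-\ln K,\sqrt n\},\qquad\eta=\frac{\ln(n/s)}{\ln n},\qquad p=\Phi\Big(\frac{\ln K-nC}{\sqrt{nV}}\Big).$$
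*Then*
$$\tau(p)\Big(\frac12-\bar\kappa\eta\Big)-o(1)\ \le\ \frac{\ln N^*(n,K)}{Kn\ln n}\ \le\ \tau(p)\Big(\frac12-\kappa\eta\Big)+o(1).$$
*In particular, the bounds coincide for nondegenerate channels.*

For a nondegenerate channel, the ratio in Theorem 4 has the following limits.

| Seed length $\ln K$ | Limit of $\ln N^*/(Kn\ln n)$ |
|---|---|
| $n\rho$, with $0<\rho<C$ | $\gamma/2$ |
| $nC-n^a$, with $\frac12<a<1$ | $\gamma\,[\beta a/2+(1-\beta)(a-\frac12)]$ |
| $nC+b\sqrt{nV}$ | $\tau(\Phi(b))\,\beta/4$ |

Whether or not the channel is nondegenerate, $\ln N^*$ has exact order $Kn\ln n$ in the last row if $\beta>0$ and $\Phi(b)<\lambda_1+\lambda_2$. The condition $\beta>0$ holds whenever $C>\ln2$, since $P^*$ then has at least three atoms.

Nondegeneracy holds, for example, if $P_{\max}^2(P_{\max}+\lambda_0)<4\lambda_0^2$. Indeed, (2) gives
$$g''(x)=-\frac1u+\mathbb E[\psi(Y+2)-2\psi(Y+1)+\psi(Y)\mid X=x].$$
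The second difference equals $\ln(1+\operatorname{Var}S/(\mathbb ES)^2)$ for a random variable $S$ in $[\lambda_0,\lambda_0+P_{\max}]$, so it is at most $P_{\max}^2/(4\lambda_0^2)$. Thus $g$ is strictly concave. Its zeros are simple and lie on the boundary, and $\kappa=\bar\kappa=1$.

The following consequence of our bounds contains the capacity theorem of [1] as the case $K=\infty$.

**Corollary 5.** *Let $P_{\max}<\infty$.*

1. *If $\lambda_0\ge0$ and $\frac1n\ln K_n\to\rho\in(0,\infty]$, then $\frac1n\ln\ln N^*(n,K_n)\to\min\{\rho,C\}$.*
2. *If $\lambda_0>0$, then for every sequence $K_n\in\{1,2,\dots,\infty\}$,*
$$\ln\ln N^*(n,K_n)=\min\big\{\ln K_n,\ nC+\sqrt{nV}\,\Phi^{-1}(\lambda_1+\lambda_2)\big\}+o(\sqrt n).$$

## III. Proof of Theorems 2 and 4

### A. Tag codes in a small cube

**Lemma 6.** *Fix $\sigma>0$. There is a sequence $\epsilon_n\to0$ with the following property. For $n^{1/4}\le m\le n$ and $0<w\le1$, there are a set $\mathcal U\subset[0,w]^m$, whose elements all have the same coordinate sum, and sets $T_u\subset\mathbb R^m$, such that*
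$$\ln|\mathcal U|\ge m\big(\ln(w\sqrt m)-O(\sqrt{\ln n})\big)$$
*and*
$$\Pr\{u+\xi\notin T_u\}\le\epsilon_n,\qquad\Pr\{u'+\xi\in T_u\}\le\epsilon_n .$$
*These bounds hold for all distinct $u,u'\in\mathcal U$ and every $\xi$ with independent centered coordinates of variance at most $\sigma^2$.*

*Proof.* Put
$$B=2\lceil e^{\sqrt{\ln n}}\rceil,\quad d=\lceil m/\ln n\rceil,\quad h=B^3/\sqrt m,\quad L=\lfloor\log_B(w/h)\rfloor .$$
If $L<1$, then $w\sqrt m<B^4$ and a single point suffices. Otherwise $B^L\le\sqrt n$, so $L\le\sqrt{\ln n}$.

The greedy algorithm gives a code $\mathcal A\subset\{0,\dots,B/2-1\}^m$ with Hamming distance at least $d$ and $|\mathcal A|\ge2^{-m}(B/2)^{m-d}$. For $a_0,\dots,a_{L-1}\in\mathcal A$, set
$$v^{(l)}=\sum_{j\le l}B^ja_j,\qquad v=v^{(L-1)}.$$
The $L$ numbers $\|v^{(l)}\|^2$ and the coordinate sum of $v$ are integers in $[0,n^2]$. Keep the vectors $v$ having the most common list of these numbers, and let $\mathcal U$ consist of the corresponding points $u=hv$. Then
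$$\ln|\mathcal U|\ge L\ln|\mathcal A|-(L+1)\ln(n^2+1)\ge mL\ln B-O(m\sqrt{\ln n}).$$
Since $L\ln B\ge\ln(w\sqrt m)-4\ln B$, the size bound follows.

Take $u\ne u'$, and let $l$ be the largest index with $a_l\ne a'_l$. Then $v-v'=v^{(l)}-v'^{(l)}$, and at least $d$ coordinates of this difference have absolute value at least $B^l/2$. The vectors $v^{(l)}$ and $v'^{(l)}$ have equal norms, so
$$\langle v-v',v^{(l)}\rangle=\tfrac12\|v-v'\|^2\ge dB^{2l}/8 .$$
As $\|v^{(l)}\|\le\sqrt m\,B^{l+1}$, we obtain
$$\frac{\langle u-u',v^{(l)}\rangle}{\|v^{(l)}\|}\ge\frac{hd}{8B\sqrt m}\ge\frac{B^2}{8\ln n}=:\Delta .$$
Let $T_u$ be the set of $y$ with $|\langle y-u,v^{(l)}\rangle|\le\frac\Delta2\|v^{(l)}\|$ for all $l$. By Chebyshev's inequality, both error probabilities are at most $4\sigma^2\sqrt{\ln n}/\Delta^2$, which tends to zero. ∎

### B. Direct part

**Proposition 7.** *Let $P$ have finitely many atoms $z_1<\dots<z_J$ in $[0,P_{\max}]$, with $J\ge2$, $z_1+\lambda_0>0$ and mean at most $P_{\rm avg}$. Put $I=I(P)$ and $\beta_P=P((0,P_{\max}))$. Suppose that*
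$$\frac{\ln K-nI}{\sqrt{nV(P)}}\to b\in[-\infty,\infty).$$
*Let $p=\Phi(b)$, $s=\max\{nI-\ln K,\sqrt n\}$ and $0<\theta<\tau(p)$. Then, for large $n$,*
$$\ln N^*(n,K)\ge(\lfloor\theta K\rfloor+1)\max\Big\{n^{1/4},\ \frac n2\ln n-\Big(1-\frac{\beta_P}2\Big)n\ln\frac ns-O(n\sqrt{\ln n})\Big\}.$$

*Proof.* Note that $V(P)>0$, because $W(y|z_J)/PW(y)$ is strictly increasing in $y$.

*Step 1: Layout.* Put $\delta=s/\ln n$, $\ell=\lceil n^{1/4}\rceil$, $n'=n-2\ell$ and $A=\min\{1,P_{\max},P_{\rm avg}\}$. Then $\sqrt n/\ln n\le\delta=O(n/\ln n)$. We use a main block of length $n'$, an extra block of length $\ell$, and a coin block of length $\ell$.

Round the numbers $n'P(z_j)$ to integers with sum $n'$, and move $O(\delta)$ positions from $z_J$ to $z_1$. This gives counts $n_j=nP(z_j)+O(\delta)$ with
$$\sum_jn_jz_j\le n'P_{\rm avg}-\delta .$$
Let $\mathcal T$ be the corresponding type class. Its elements are called *centers*.

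*Step 2: Tags.* Given a center $c$, perturb the $n_j$ positions where $c_t=z_j$ by a translated code from Lemma 6, with $\sigma^2=z_J+\lambda_0+1$.

- If $z_j$ is interior, take $w=\sqrt{\delta/n}$ and translate the code so that all coordinate sums are zero.
- If $z_j\in\{0,P_{\max}\}$, take $w=\delta/n$ and place the code in $[0,w]^{n_j}$ or $[-w,0]^{n_j}$, respectively.

In the extra block, use Lemma 6 with $w=A$. In the coin block, always send the letter $A$.

A *tag* is a choice of one word from each of these $J+1$ codes. For large $n$, all resulting sequences are admissible. Their main blocks $x$ satisfy
$$\sum_t(x_t-c_t)^2\le\delta.\tag{3}$$
By Lemma 6, the number $q$ of tags satisfies $\ln q\ge2n^{1/4}$ and
$$\ln q\ge n\Big[\frac{\beta_P}2\ln s+(1-\beta_P)\ln\frac s{\sqrt n}\Big]-O(n\sqrt{\ln n}).\tag{4}$$
The bracket equals $\frac12\ln n-(1-\beta_P/2)\ln(n/s)$.

A receiver who knows $c$ can test a tag by subtracting the known offsets and applying all $J+1$ tests $T_u$. Both error probabilities of this *tag test* are $o(1)$, uniformly.

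*Step 3: Seeds.* Define
$$\imath(c;y)=\sum_{t\le n'}\ln\frac{W(y_t|c_t)}{PW(y_t)},\qquad\Gamma=\ln K+\frac s{\sqrt{\ln n}},\qquad\mathcal E_c=\{y:\imath(c;y)>\Gamma\}.$$
Each summand is $O(1+y_t)$ in absolute value. Its mean and variance are therefore smooth functions of the actual input letter, and its third absolute moment is bounded.

Let $x$ be any perturbation of $c$, and expand the mean of $\imath(c;Y)$ under input $x$ around $c$. At interior atoms the linear terms cancel, and the remainder is $O(\delta)$ by (3). At boundary atoms the total displacement is at most $\delta$. Hence the mean is $nI+O(\delta)$. The variance is $nV(P)+o(n)$, so the Berry–Esseen theorem gives, uniformly in $x$,
$$W^{n'}(\mathcal E_c|x)=1-p+o(1).\tag{5}$$

The method of types gives $P^{n'}(\mathcal T)\ge(n+1)^{-J}e^{-O(\delta^2/n)}\ge e^{-O(\delta)}$. For fixed $y$, the expectation of $e^{\imath(c;y)}$ under $c\sim P^{n'}$ is one. By Markov's inequality, a uniformly random center therefore has $y\in\mathcal E_c$ with probability at most $e^{-\Gamma+O(\delta)}$.

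Draw $2K$ independent uniform centers and keep the better half. We obtain $c_1,\dots,c_K$ such that, with $\mathcal F_k=\bigcup_{k'\ne k}\mathcal E_{c_{k'}}$,
$$W^{n'}(\mathcal F_k|c_k)\le\exp\big(-s/\sqrt{\ln n}+O(\delta)\big)\quad\text{for all }k.$$
For every perturbation $x$ of a center $c$, (3) gives
$$\sum_y\frac{W^{n'}(y|x)^2}{W^{n'}(y|c)}=\exp\sum_t\frac{(x_t-c_t)^2}{c_t+\lambda_0}=e^{O(\delta)}.$$
Since $\delta=o(s/\sqrt{\ln n})$, the Cauchy–Schwarz inequality yields
$$W^{n'}(\mathcal F_k|x)=o(1)\tag{6}$$
simultaneously for all $k$ and all perturbations $x$ of $c_k$.

*Step 4: The identification code.* Let $r=\lfloor\theta K\rfloor+1$. Greedily choose words $f_1,\dots,f_N\in\{1,\dots,q\}^K$, any two of which agree in fewer than $r$ positions. Each choice excludes at most $\binom Krq^{K-r}$ words, so
$$N\ge q^r\Big/\binom Kr\ge(q\theta/e)^r.\tag{7}$$
To send message $i$, draw $k$ uniformly and transmit the center $c_k$ with tag $f_i(k)$.

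Choose $a_0,a_1\in[0,1]$ such that
$$a_1(1-p)+a_0p>1-\lambda_1,\qquad\theta a_1(1-p)+a_0p<\lambda_2.\tag{8}$$
If $p<\lambda_1$, take $a_0=0$ and $a_1(1-p)$ slightly above $1-\lambda_1$. If $p\ge\lambda_1$, take $a_1=1$ and $a_0p$ slightly above $p-\lambda_1$. In both cases $\theta<\tau(p)$ gives (8).

The output of the coin block is independent of the other outputs, and its largest atom tends to zero. It therefore has events $G_0,G_1$ of probabilities $a_0+o(1)$ and $a_1+o(1)$. The decoder for message $i$ accepts in either of two cases:

- for some $k$, the main block lies in $\mathcal E_{c_k}$, the tag test for $(c_k,f_i(k))$ passes, and $G_1$ occurs;
- the main block lies in no $\mathcal E_{c_k}$, and $G_0$ occurs.

By (5) and (6), if message $j$ is sent with seed $k$, this decoder accepts with probability
$$a_1(1-p)\mathbf 1\{f_j(k)=f_i(k)\}+a_0p+o(1),$$
uniformly in $i,j,k$. Distinct words agree in at most $\theta K$ positions. Averaging over $k$ and using (8) gives both error bounds. The size bound follows from (7) and the two bounds on $\ln q$. ∎

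### C. Converse part

Fix $\epsilon\in(0,1)$. Call $x$ a *grid letter* if $\sqrt{x+\lambda_0}-\sqrt{\lambda_0}$ is an integer multiple of $\epsilon/\sqrt n$. Let $\mathcal G$ be the set of admissible sequences of grid letters.

The Bhattacharyya coefficient of $W^n(\cdot|x^n)$ and $W^n(\cdot|\tilde x^n)$ is
$$\exp\Big(-\frac12\sum_t\big(\sqrt{x_t+\lambda_0}-\sqrt{\tilde x_t+\lambda_0}\big)^2\Big).$$
Thus rounding all letters down to the grid changes the probability of any output event by at most $\epsilon$. Rounding also preserves admissibility.

The integer coordinates of a point of $\mathcal G$ sum to at most $nS$, where $S=\sqrt{nP_{\rm avg}}/\epsilon$. Hence $|\mathcal G|\le(e(1+S))^n$, and
$$\ln|\mathcal G|\le\frac n2\ln n+O(n).\tag{9}$$

Given a distribution $\nu$ on $\mathcal Y^n$ and $\Gamma\in[-\infty,\infty)$, split the channel as $W^n=W^++W^-$, where
$$W^+(y^n|x^n)=W^n(y^n|x^n)\,\mathbf 1\{W^n(y^n|x^n)>e^\Gamma\nu(y^n)\}.$$

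**Lemma 8.** *Suppose that $\mathcal H\subset\mathcal G$ and $p\in\mathbb R$ satisfy*
$$W^+(\mathcal Y^n|x^n)\le1-p\ \text{ on }\mathcal G,\qquad W^+(\mathcal Y^n|x^n)\le\epsilon\ \text{ on }\mathcal G\setminus\mathcal H.\tag{10}$$
*Let $\theta\in[0,1]$ satisfy*
$$\max\{\theta(1-\lambda_1),\ 1-\lambda_1-(1-\theta)(1-p)\}>\lambda_2+6\epsilon,\tag{11}$$
*and let $r$ be an integer with $\theta K\le r\le K$. Then, with $M=\lceil e^\Gamma/\epsilon^2\rceil$,*
$$\ln N^*(n,K)\le M\ln|\mathcal G|+r\ln\big(1+|\mathcal H|(1+K/\epsilon)\big).$$
*If $\theta=0$, then $\ln N^*(n,\infty)\le M\ln|\mathcal G|$.*

*Proof.* Round all encoders to $\mathcal G$. The error bounds become $\lambda_1+\epsilon$ and $\lambda_2+\epsilon$, and supports do not grow. We assign each message a two-part record and show that different messages have different records.

If $M\ge1$, draw $M$ independent samples from $Q_i$, with empirical law $\hat Q_i$. Since $W^-\le e^\Gamma\nu$,
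$$\mathbb E\|\hat Q_iW^--Q_iW^-\|_1\le\sum_{y^n}\sqrt{\frac{e^\Gamma\nu(y^n)\,Q_iW^n(y^n)}M}\le\epsilon .$$
The first part of the record is a list of samples attaining this bound. If $M=0$, then $W^-=0$ and this part is empty.

Put $l_i=Q_iW^-(\mathcal D_i)$ and $h_i=Q_iW^+(\mathcal D_i)$. Among the at most $K$ support points of $Q_i$ in $\mathcal H$, select the $r$ points with the largest values of $Q_i(x^n)W^+(\mathcal D_i|x^n)$. If there are fewer than $r$, select all of them. By (10), the selected values sum to at least $\theta(h_i-\epsilon)$. The second part of the record lists these points together with the integers $\lfloor KQ_i(x^n)/\epsilon\rfloor$. For $\theta=0$ we may leave this part empty, and $K$ then plays no role.

Suppose that $j\ne i$ has the same record as $i$. The first part gives $Q_jW^-(\mathcal D_i)\ge l_i-2\epsilon$. The second gives $Q_j(x^n)\ge Q_i(x^n)-\epsilon/K$ at every selected point. Therefore
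$$\lambda_2+\epsilon\ge Q_jW^n(\mathcal D_i)\ge l_i+\theta h_i-4\epsilon .$$
On the other hand, $l_i+h_i\ge1-\lambda_1-\epsilon$, $l_i\ge0$ and $h_i\le1-p$. So $l_i+\theta h_i$ is at least the left side of (11) minus $\epsilon$. This contradicts (11). Counting the records proves the lemma. ∎

The next lemma shows that near capacity the set $\mathcal H$ can be taken small.

**Lemma 9.** *Let $\lambda_0>0$ and $P_{\max}<\infty$. Suppose that $(\Gamma-nC)/\sqrt{nV}\to b\in[-\infty,\infty)$ and that $s=\max\{nC-\Gamma,\sqrt n\}$ is $o(n)$. For large $n$ there are $\nu$ and $\mathcal H$ satisfying (10) with $p=\Phi(b)-\epsilon$, such that*
$$\ln|\mathcal H|\le\frac n2\ln n-\kappa n\ln\frac ns+(J\epsilon+o(1))\,n\ln n .$$

*Proof.* Let $\mathcal P$ be the weakly compact set of laws on $[0,P_{\max}]$ with mean at most $P_{\rm avg}$. For $P\in\mathcal P$,
$$|\ln(W(y|x)/PW(y))|=O(1+y)$$
uniformly in $P$ and $x\in[0,P_{\max}]$. Under input $x$, this log-likelihood ratio therefore has bounded third absolute moment, and its mean and variance are continuous in $x$. Put
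$$V_*(P)=\int\operatorname{Var}\Big[\ln\frac{W(Y|x)}{\nu^*(Y)}\,\Big|\,X=x\Big]\,dP(x).$$

Choose $c>0$ and disjoint, relatively open intervals $I_j\ni z_j$ on which $g(x)\ge c|x-z_j|^{\alpha_j}$. Choose an open neighborhood $\mathcal O$ of $P^*$ in $\mathcal P$ on which

- $P(I_j)>\pi_j-\epsilon$ for all $j$;
- $V_*(P)>V/2$;
- $\Phi\big(b\sqrt{V/V_*(P)}\big)>\Phi(b)-\epsilon/2$.

By uniqueness of $P^*$, every $P\in\mathcal P\setminus\mathcal O$ satisfies $\int D(W(\cdot|x)\|PW)\,dP=I(P)<C$. Continuity and compactness give finitely many output laws $\nu_1,\dots,\nu_H$, induced by elements of $\mathcal P$, and $c'>0$ such that
$$\min_h\int D(W(\cdot|x)\|\nu_h)\,dP(x)\le C-c'\qquad(P\in\mathcal P\setminus\mathcal O).\tag{12}$$
Let $\nu$ be the uniform mixture of the $n$-fold products of $\nu^*,\nu_1,\dots,\nu_H$. On the support of $W^+(\cdot|x^n)$, the log-likelihood ratio against each of these products exceeds $\Gamma-\ln(H+1)$.

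Write $P_{x^n}$ for the empirical law of $x^n$, and define
$$\mathcal H=\Big\{x^n\in\mathcal G:\ P_{x^n}\in\mathcal O,\ \sum_tg(x_t)\le s\ln n\Big\}.$$
By (1) and admissibility, the log-likelihood ratio against the product of $\nu^*$ has mean at most
$$nC-\sum_tg(x_t).\tag{13}$$

If $x^n\in\mathcal G\setminus\mathcal H$, then (12) or (13) shows that one of the log-likelihood ratios has mean at most $nC-c'n$ or $nC-s\ln n$. Its variance is $O(n)$, and $\Gamma\ge nC-s$. Chebyshev's inequality gives $W^+(\mathcal Y^n|x^n)=o(1)$.

If $x^n\in\mathcal H$ and $b$ is finite, (13) and the Berry–Esseen theorem give $W^+(\mathcal Y^n|x^n)\le1-\Phi(b)+\epsilon$. For $b=-\infty$ this bound is trivial. Thus (10) holds.

It remains to count $\mathcal H$. Put $w_j=(s\ln^2n/n)^{1/\alpha_j}$, so that $w_j\sqrt n\ge1$. A letter in $I_j$ at distance more than $w_j$ from $z_j$ contributes at least $cs\ln^2n/n$ to $\sum_tg(x_t)$. A sequence in $\mathcal H$ has at most $n/(c\ln n)$ such letters.

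For each $j$, we can therefore mark $\lfloor n(\pi_j-2\epsilon)_+\rfloor$ positions whose letters lie in $I_j$ and within $w_j$ of $z_j$. There are at most $(J+1)^n$ markings. Grid letters are at least $2\epsilon\sqrt{\lambda_0/n}$ apart. Hence a position marked $j$ allows $O(w_j\sqrt n)$ letters, and an unmarked position allows $O(\sqrt n)$. It follows that
$$\ln|\mathcal H|\le\frac n2\ln n+\sum_j\lfloor n(\pi_j-2\epsilon)_+\rfloor\ln w_j+O(n).$$
Finally, $\ln w_j=-\alpha_j^{-1}\ln(n/s)+O(\ln\ln n)$ and $0\le\ln(n/s)\le\frac12\ln n$. This gives the claim. ∎

### D. Completion of the proofs

*Proof of Theorem 2.* Finitely supported laws on $(0,P_{\max})$ with mean at most $P_{\rm avg}$ are weakly dense among the feasible laws, and $I(P)$ is lower semicontinuous. So some such law has $I(P)>\rho$. Apply Proposition 7 to it, with $p=0$ and $\ln(n/s)=O(1)$. For every $0<\theta<\gamma$,
$$\ln N^*(n,K)\ge(1-o(1))(\lfloor\theta K\rfloor+1)\frac n2\ln n .$$
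Letting $\theta\uparrow\gamma$ gives both lower bounds.

For the upper bounds, apply Lemma 8 with $\Gamma=-\infty$, $\mathcal H=\mathcal G$ and $p=0$. Take $\gamma<\theta<1$, $r=\lceil\theta K\rceil$, and $\epsilon$ small enough for (11). By (9) and $\ln K=O(n)$,
$$\ln N^*(n,K)\le\lceil\theta K\rceil\Big(\frac n2\ln n+O(n)\Big).$$
Let $\theta\downarrow\gamma$. ∎

*Proof of Theorem 4.* By passing to subsequences, we may assume that $(\ln K-nC)/\sqrt{nV}\to b\in[-\infty,\infty)$, and that either $s=o(n)$ or $s/n$ is bounded away from zero. In the second case, Theorem 2 gives the claim. So let $s=o(n)$.

The lower bound is trivial if $\tau(\Phi(b))=0$. Otherwise it follows from Proposition 7 with $P=P^*$ and $\theta\uparrow\tau(\Phi(b))$.

For the upper bound, fix $\theta$ with $\tau(\Phi(b))<\theta<1$. Then (11) holds with $p=\Phi(b)-\epsilon$ for all small $\epsilon$. Apply Lemmas 8 and 9 with $\Gamma=\ln K-\ln n$ and $r=\lceil\theta K\rceil$. This choice of $\Gamma$ changes $s$ by a factor $1+o(1)$. By (9), $M\ln|\mathcal G|=O(K\ln n)$. Hence
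$$\frac{\ln N^*(n,K)}{Kn\ln n}\le\theta\Big(\frac12-\kappa\eta+J\epsilon\Big)+o(1).$$
Let $\epsilon\downarrow0$ and then $\theta\downarrow\tau(\Phi(b))$. ∎

*Proof of Corollary 5.* For part 1, the case $\rho<C$ follows from Theorem 2. For $\rho\ge C$, the lower bound follows by monotonicity in $K$.

For the upper bound, take $\nu=(\nu^*)^n$ and $\Gamma=n(C+\epsilon)$. Since $\nu^*\ge\pi_JW(\cdot|z_J)$ and $z_J>0$, the positive part of $\ln(W(Y|x)/\nu^*(Y))$ is $O(1+Y)$. Its negative part has second moment at most $\sup_{0<u<1}u\ln^2u<1$. The mean bound (13) also holds for $\lambda_0=0$. By Chebyshev's inequality, (10) holds with $\mathcal H=\emptyset$ and $p=1-\epsilon$. For small $\epsilon$, Lemma 8 with $\theta=0$ gives
$$\ln\ln N^*(n,\infty)\le n(C+\epsilon)+O(\ln n).$$

For part 2, let $b_0=\Phi^{-1}(\lambda_1+\lambda_2)$. For $b>b_0$, Lemmas 8 and 9 with $\theta=0$, $\Gamma=nC+b\sqrt{nV}$ and small $\epsilon$ give
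$$\ln\ln N^*(n,\infty)\le nC+b\sqrt{nV}+O(\ln n).$$
If $K\le e^{2nC}$, Lemma 8 with $\Gamma=-\infty$ and $\theta=1$ also gives $\ln\ln N^*(n,K)\le\ln K+O(\ln n)$.

Conversely, for $b<b_0$, put $K'=\min\{K,\lfloor e^{nC+b\sqrt{nV}}\rfloor\}$. Proposition 7 with $P=P^*$, applied along subsequences, gives $\ln N^*(n,K')\ge K'$ for large $n$. Let $b\to b_0$ from both sides. ∎

## IV. Conclusions

We have refined the RI capacity theorem for the DTPC to an asymptotic formula for $\ln N^*$ in terms of the sender's randomness. For growing seeds of rate below capacity, the leading term is $\gamma K\frac n2\ln n$, whatever the power limits and the dark current. Near capacity, for nondegenerate channels with positive dark current and finite peak power, the coefficient is determined by the dispersion and the interior mass of the optimal input.

Three cases remain open. For fixed $K$ with $\gamma K$ an integer, our bounds place the coefficient of $\frac n2\ln n$ between $\gamma K$ and $\gamma K+1$. For degenerate channels, the two sides of Theorem 4 can differ. Where the upper coefficient in Theorem 4 vanishes, and for $K=\infty$, we have not determined the leading term of $\ln N^*$.

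## References

[1] W. Labidi, C. Deppe and H. Boche, "Identification capacity of the discrete-time Poisson channel," arXiv:2310.16507, 2023.

[2] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 15–29, 1989.

[3] T. S. Han and S. Verdú, "New results in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 38, no. 1, pp. 14–25, 1992.

[4] T. S. Han, "The identification capacity and resolvability of channels with input cost constraint," arXiv:math/0005073, 2000.

[5] S. Watanabe, "Minimax converse for identification via channels," arXiv:2011.14741, 2020.

[6] M. J. Salariseddigh, U. Pereg, H. Boche, C. Deppe and R. Schober, "Deterministic identification over Poisson channels," arXiv:2107.06061, 2021.

[7] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification over channels with finite output: a dimensional perspective on superlinear rates," arXiv:2402.09117, 2024.

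[8] P. Colomer, C. Deppe, H. Boche and A. Winter, "Deterministic identification for Bernoulli channels and related channels with continuous input," arXiv:2605.05168, 2026.

[9] H. Boche, C. Deppe, S. Mahmoodi and G. Omidi, "Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels," preprint, 2025.

[10] S. Verdú and V. K. Wei, "Explicit construction of optimal constant-weight codes for identification via channels," *IEEE Trans. Inf. Theory*, vol. 39, no. 1, pp. 30–36, 1993.

[11] P. Erdős, P. Frankl and Z. Füredi, "Families of finite sets in which no set is covered by the union of $r$ others," *Israel J. Math.*, vol. 51, pp. 79–89, 1985.

[12] Y. Steinberg, "New converses in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 44, no. 3, pp. 984–998, 1998.

[13] S. Shamai, "Capacity of a pulse amplitude modulated direct detection photon channel," *IEE Proc. I*, vol. 137, pp. 424–430, 1990.

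[14] J. Cao, S. Hranilovic and J. Chen, "Capacity-achieving distributions for the discrete-time Poisson channel—Part I: General properties and numerical techniques," *IEEE Trans. Commun.*, vol. 62, no. 1, pp. 194–202, 2014.
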